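# Uniform central limit theorems for Bayes density estimators: every pregaussian class, almost every density under a log-concave prior

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\bar p_n$ be the posterior mean of a density $p\propto e^w$ on a compact metric space, given $n$ observations. The prior $\Pi$ of $w$ is a log-concave law on the continuous functions with a dense set of admissible shifts, for instance a nondegenerate Gaussian law of arbitrary roughness. We prove that, for each pregaussian class $\mathcal F$, Donsker or not, and $\Pi$-almost every density $p_0$, the processes $f\mapsto\sqrt n\int f(\bar p_n-p_0)$ converge in law in $\ell^\infty(\mathcal F)$, and that the Bernstein–von Mises theorem holds in this space. The estimator does not depend on $\mathcal F$, but the exceptional null set may. The main tool is a subgaussian inequality, for priors carried by a ball, that controls the bias at all sample sizes at once. A modification of $\bar p_n$, which can be made minimax over Hölder balls, satisfies in addition the almost everywhere uniform central limit theorem for families of nonlinear functionals that obey a chaining condition and have Hölder continuous influence functions. For random wavelet series densities on the torus, the uniform central limit theorem over each pregaussian class is also obtained, almost surely, for kernel estimators of high enough order with the classical bandwidth.

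**Mathematics subject classification** Primary: 62G07; Secondary: 60F17, 62F15

**Keywords** Uniform central limit theorem · Pregaussian class · Plug-in property · Bernstein–von Mises theorem · Square function

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with law $P_0$ and density $p_0$, and let $\mathbb P_n$ be their empirical measure. A density estimator $p_n$ satisfies the uniform central limit theorem (UCLT) over a class of functions $\mathcal F$ if

$$\Big(\sqrt n\int f\,(p_n-p_0)\Big)_{f\in\mathcal F}\ \rightsquigarrow\ \mathbb G_{P_0}\quad\text{in }\ell^\infty(\mathcal F),\tag{1}$$

where $\mathbb G_{P_0}$ is the Brownian bridge. If $p_n$ also estimates $p_0$ at the optimal rate, it has the plug-in property of Bickel and Ritov [4]. Giné and Nickl [16] established this property for kernel estimators and a range of smoothness classes $\mathcal F$. Some of these classes are not Donsker, so that the density estimator succeeds where $\mathbb P_n$ fails.

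The limit in (1) exists only if $\mathcal F$ is pregaussian. The purpose of a plug-in estimator is to be computed before one knows which functionals will be needed. The most one can ask for is therefore *a single good density estimator that satisfies* (1) *for every pregaussian class*.

The obstacle is the bias. In [16] it is controlled by adding the smoothness of $f$ to that of $p_0$. A general pregaussian class has no smoothness to offer, and already for classes of sets in dimension at least two the bounds in [16, Sect. 4.1.3] exclude the optimal bandwidth. Moreover, Bickel and Ritov [4] showed in the white noise model that no rate-optimal estimator can be plugged into all bounded linear functionals, uniformly in the parameter.

We show that this obstacle is confined to null sets. Let $\Pi$ be a nondegenerate log-concave law on continuous log-densities, and let $\bar p_n$ be the posterior mean. Theorem 1 states that, for each pregaussian $\mathcal F$, the estimator $\bar p_n$ satisfies (1) at $\Pi$-almost every $p_0$, and that the posterior is asymptotically Gaussian in $\ell^\infty(\mathcal F)$. No envelope, entropy or invariance condition is placed on $\mathcal F$, and no modulus of continuity or contraction rate is required of $\Pi$. Theorem 3 gives one estimator that also serves families of nonlinear functionals, and Corollary 2 makes it minimax. Theorem 4 is a counterpart for the classical kernel estimator.

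The central step is Theorem 2. For priors carried by a ball it leads to

$$\int\ \sup_{n\ge2}\ \sqrt n\ E_w\sup_{f\in\mathcal F}\Big|\int f(\bar p_n-p_w)\Big|\ \Pi(dw)\ \le\ C\,E\|\mathbb G_\mu\|_{\mathcal F},\tag{2}$$

where $\mu$ is the dominating measure and $C$ depends only on the radius of the ball. Both suprema are inside the integral. The one over $n$ yields convergence at individual densities, and the one over $\mathcal F$ yields tightness. To handle them together we prove that a square function built from the increments of the bias has subgaussian tails under $\Pi$. Talagrand's majorizing measure theorem can then be applied to the bias itself.

Earlier results on (1) beyond Donsker classes are of two kinds. Radulović and Wegkamp [20], like [16], study linear smoothers and need smoothness to remove the bias. Mendelson and Zinn [19] and Bartl and Mendelson [2] build estimators of the means from a chaining scheme for the given class, so their procedures depend on $\mathcal F$.

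On the Bayesian side, Castillo and Nickl [10] proved functional Bernstein–von Mises theorems in multiscale spaces. They treat histogram priors with Hölder exponent above $1/2$ and log-density priors with exponent above $1$. Real functionals are treated in [11, 22, 23] under no-bias conditions or with bias corrections. These results hold at every density that meets their hypotheses, which ours do not. Our notion of exceptional set is that of Doob [13] and of Freedman [15], whose example shows that the Bernstein–von Mises theorem can fail for squared $\ell^2$-loss even when the parameter is drawn from the prior. Ritov, Bickel, Gamst and Kleijn [21] extended Doob's theorem to $\sqrt n$-consistency, assuming that a uniformly $\sqrt n$-consistent estimator exists. Log-concavity is used for posterior limit theory in finite dimension in [9], and for contraction rates in [12].

Section 2 fixes the setting. Section 3 contains the UCLT for posterior means and the bias inequality. Section 4 treats plug-in estimators and examples, and Sect. 5 contains the proofs that were postponed.

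## 2 Notation and definitions

Let $\mathcal X$ be an infinite compact metric space and $\mu$ a Borel probability measure with full support. We write $\nu f=\int f\,d\nu$, $\|\cdot\|_q$ for the norm of $L^q(\mu)$, and $L^2_0=\{f\in L^2(\mu):\mu f=0\}$. The norm of $\ell^\infty(T)$ is $\|\cdot\|_T$.

Let $B$ be the space of continuous $w:\mathcal X\to\mathbb R$ with $\mu w=0$, under the supremum norm, and let $U_M=\{w\in B:\|w\|_\infty<M\}$. Set
$$\Lambda(w)=\log\mu e^w,\qquad p_w=e^{w-\Lambda(w)},\qquad dP_w=p_w\,d\mu .$$
Then $e^{-2\|w\|_\infty}\le p_w\le e^{\|w\|_\infty}$. In particular,
$$p_w\le\kappa\, p_v\quad\text{for } v,w\in U_M,\qquad \kappa:=e^{3M}.\tag{3}$$
Unless stated otherwise, $C$ denotes constants that depend at most on $M$.

A class $\mathcal F\subset\mathcal L^2(\mu)$ is *pregaussian* if the Brownian bridge $\mathbb G_\mu$ has a version on $\mathcal F$ whose paths are bounded and uniformly continuous for its covariance pseudometric. By (3) and Gaussian comparison, replacing $\mu$ by any $P_w$ gives the same notion.

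A Borel probability $\Pi$ on $B$ is *log-concave* if $\Pi(\theta A+(1-\theta)A')\ge\Pi(A)^\theta\Pi(A')^{1-\theta}$ for compact $A,A'$ and $0<\theta<1$. This property is preserved by continuous linear maps, weak limits, conditioning on convex sets, and multiplication by continuous log-concave densities; see [7].

Let $\rho_h$ be the density of the absolutely continuous part of $\Pi(\cdot+h)$ with respect to $\Pi$. We call $h\in B$ *admissible* if $\rho_{t_nh}\to1$ $\Pi$-a.e. for every real sequence $t_n\to0$.

**Condition 1** *The law $\Pi$ is log-concave, and its admissible directions are dense in $L^2_0$.*

By the Cameron–Martin formula, Condition 1 holds for the law of $W-\mu W$ whenever $W$ is a continuous Gaussian process such that $\mu(gW)$ is nondegenerate for all nonzero $g\in L^2_0$. This covers Brownian motion and all fractional Brownian and Matérn processes. It also holds for almost surely uniformly convergent series $\sum_k\xi_ke_k$, where $(e_k)\subset B$ is an orthonormal basis of $L_0^2$ and the $\xi_k$ are independent with log-concave densities, such as uniform or Laplace ones. In that case all finite linear combinations of the $e_k$ are admissible.

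The likelihood is $L_n(w)=\exp(n\mathbb P_nw-n\Lambda(w))$. The posterior is $d\Pi_n\propto L_n\,d\Pi$, and
$$\bar p_n=\int p_w\,\Pi_n(dw),\qquad d\bar P_n=\bar p_n\,d\mu .$$
The true parameter is $w_0$. We write $P_0=P_{w_0}$ and $p_0=p_{w_0}$, and $E_{w_0}$ is expectation under $P_0^{\mathbb N}$. The symbol $\mathbb E$ refers to the joint law in which $w_0$ is first drawn from $\Pi$.

Since $w\mapsto P_w$ is continuous and injective, $w_0$ is almost surely a measurable function of $(X_i)_{i\ge1}$. Martingale convergence then gives Doob's theorem [13] in the following form. If $g_n$ are uniformly bounded and $g_n\to g$ $\Pi$-a.e., then for $\Pi$-almost every $w_0$, almost surely under $P_0^{\mathbb N}$,
$$\Pi_n\to\delta_{w_0}\ \text{ weakly on }B,\qquad\Pi_ng_n\to g(w_0).\tag{4}$$

**Definition 1** A functional $\psi:B\to\mathbb R$ is *differentiable* if there are influence functions $\tilde\psi_w\in L^2(\mu)$ with $P_w\tilde\psi_w=0$ such that
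$$\frac{d}{dt}\psi(w+th)\Big|_{t=0}=P_w(\tilde\psi_wh),\qquad w,h\in B,$$
and the map $w\mapsto\tilde\psi_w\in L^2(\mu)$ is continuous and bounded on bounded sets. We set
$$V_\psi(w)=P_w\tilde\psi_w^2,\qquad |\psi|_M=\sup_{w\in U_M}V_\psi(w)^{1/2}.$$

Thus $V_\psi$ is the information bound for $\psi$, and the oscillation of $\psi$ on $U_M$ is at most $2M|\psi|_M$. We also write $\psi(p_w)$ for $\psi(w)$. For $f\in L^2(\mu)$, the functional $\psi_f(w)=P_wf$ has influence function $f-P_wf$, and $|\psi_f|_M\le e^{M/2}\|f-\mu f\|_2$.

**Condition 2** *The family $\Psi$ consists of differentiable functionals. For each $M$ we have $\sup_{\psi\in\Psi}|\psi|_M<\infty$, and there are maps $\pi_j:\Psi\to\Psi$, $j\ge0$, taking at most $2^{2^j}$ values, such that*
$$\varepsilon_l:=\sup_{\psi\in\Psi}\sum_{j\ge l}2^{j/2}|\psi-\pi_j\psi|_M\to0\qquad(l\to\infty).$$

The next two lemmas contain what we need from generic chaining [25]. They are proved in Sect. 5.1.

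**Lemma 1** *If $\mathcal F$ is pregaussian, then $\{\psi_f:f\in\mathcal F\}$ satisfies Condition 2.*

**Lemma 2** *Let $\Psi,\pi_j,\varepsilon_l$ be as in Condition 2. Let $N$ be a random $[0,\infty]$-valued seminorm on the span of $\Psi$ that is lower semicontinuous for $|\cdot|_M$. Suppose that $\Pr(N(\psi)>u|\psi|_M)\le2e^{-u^2/K}$ for all $\psi$ in the span and all $u>0$. Then, for a universal constant $c$,*
$$E\sup_{\psi\in\Psi}N(\psi-\pi_l\psi)\le c\sqrt K\,\varepsilon_l .$$

## 3 Uniform CLTs for posterior means

**Theorem 1** *Let $\Pi$ satisfy Condition 1 and let $\mathcal F$ be pregaussian. For $\Pi$-almost every $w_0$, the following hold under $P_0^{\mathbb N}$.*

(a) *We have $\sqrt n(\bar P_n-P_0)\rightsquigarrow\mathbb G_{P_0}$ in $\ell^\infty(\mathcal F)$. Moreover, $\sqrt n(\bar P_n-\mathbb P_n)f\to0$ in probability for each $f\in\mathcal F$. If $\mathcal F$ is $P_0$-Donsker, then $\sqrt n\|\bar P_n-\mathbb P_n\|_{\mathcal F}\to0$ in outer probability.*

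(b) *Almost surely, the law of $\sqrt n(P_w-\bar P_n)$ under $w\sim\Pi_n$ converges weakly in $\ell^\infty(\mathcal F)$ to the law of $\mathbb G_{P_0}$.*

By Lemma 5 below, $\bar p_n$ is almost surely bounded for all large $n$, so these processes are eventually well defined.

*Remark 1* The hypothesis on $\mathcal F$ is necessary, since otherwise $\mathbb G_{P_0}$ has no tight version. If $\mathbb G_{P_0}$ does not vanish on $\mathcal F$, the distribution function of $\|\mathbb G_{P_0}\|_{\mathcal F}$ is continuous and strictly increasing on $[0,\infty)$. Hence $\|\cdot\|_{\mathcal F}$-credible balls centred at $\bar P_n$ have asymptotically exact frequentist coverage at almost every $w_0$.

In Sects. 3.1 and 3.2 we assume only that *$\Pi$ is log-concave and $\Pi(U_M)=1$*.

### 3.1 The variance term

The Hessian of $-\log L_n$ is $n$ times the Fisher information, whatever the data. Classical inequalities for log-concave laws therefore give the following bounds, which are proved in Sect. 5.2.

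**Lemma 3** *For every sample, every $n\ge1$ and every differentiable $\psi$,*
$$\operatorname{Var}_{\Pi_n}\psi\le\frac1n\Pi_nV_\psi,\tag{5}$$
$$\mathrm{KL}(\Pi_n^\psi\,\|\,\Pi_n)\le\frac Cn|\psi|_M^2,\qquad\log\Pi_ne^{\psi-\Pi_n\psi}\le\frac Cn|\psi|_M^2,\tag{6}$$
*where $d\Pi_n^\psi\propto e^\psi d\Pi_n$ and $\mathrm{KL}$ is relative entropy.*

It will be essential that the constant in (5) is exactly one. By Bayes' formula,
$$\Pi_{n+1}\psi-\Pi_n\psi=\phi_n(X_{n+1}),\qquad\phi_n(x):=\frac{\operatorname{Cov}_{\Pi_n}(\psi,p_w(x))}{\bar p_n(x)},$$
and $\bar P_n\phi_n=0$. Define
$$q_n=\bar P_n\phi_n^2,\qquad r_n=\int(P_w\phi_n)^2\,\Pi_n(dw).$$
Applied to $w\mapsto P_w\phi_n$, inequality (5) reads $r_n\le(q_n-r_n)/n$. Also, $q_n=\operatorname{Cov}_{\Pi_n}(\psi,P_w\phi_n)$, so that $q_n^2\le r_n\Pi_nV_\psi/n$. Therefore
$$r_n\le\frac{q_n}{n+1},\qquad q_n\le\frac{\Pi_nV_\psi}{n(n+1)}.\tag{7}$$

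**Proposition 1** *For every $w_0\in U_M$, $n\ge2$ and differentiable $\psi$,*
$$\operatorname{Var}_{w_0}(\Pi_n\psi)\le\frac{\kappa}{n-1}E_{w_0}\Pi_{n-1}V_\psi,\tag{8}$$
$$\log E_{w_0}\exp(\Pi_n\psi-E_{w_0}\Pi_n\psi)\le\frac Cn|\psi|_M^2.\tag{9}$$

*Proof* By the Efron–Stein inequality, the variance is at most $nE_{w_0}P_0\phi_{n-1}^2$. Now (3) and (7) give (8).

For (9), put $Z=\log\Pi_ne^\psi$. Fix $i$ and let $\nu$ be the posterior given all observations except $X_i$. Let $p$ and $p^\psi$ be the means of $p_w$ under $\nu$ and under its tilt $\nu^\psi$. Then
$$Z=\log\nu e^\psi+\log\frac{p^\psi(X_i)}{p(X_i)} .$$
If $\|f\|_2\le1$ and $\lambda>0$, the variational formula for relative entropy and (6) yield
$$\lambda\,\mu[f(p^\psi-p)]\le\mathrm{KL}(\nu^\psi\|\nu)+\log\nu e^{\lambda(\psi_f-\nu\psi_f)}\le\frac Cn(|\psi|_M^2+\lambda^2).$$
Hence $\|p^\psi-p\|_2\le C|\psi|_M/n$. By (3), the function $\log(p^\psi/p)$ is bounded by $\log\kappa$, and its second moment under $P_0$ is at most $C|\psi|_M^2/n^2$.

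It follows that the martingale differences $\delta_1,\dots,\delta_n$ of $Z$ under $P_0^n$ satisfy $|\delta_i|\le2\log\kappa$ and have conditional variances at most $C|\psi|_M^2/n^2$. On this range $e^x\le1+x+Cx^2$, so
$$\log E_{w_0}e^Z\le E_{w_0}Z+C|\psi|_M^2/n .$$
Finally, $\Pi_n\psi\le Z\le\Pi_n\psi+C|\psi|_M^2/n$ by Jensen's inequality and (6). □

Applied to multiples of $\psi_f$, inequality (9) says that the centred process $\sqrt n\,\bar P_n$ has subgaussian increments for the $L^2$-distance. The empirical process does not have this property.

### 3.2 The bias term

Write
$$b_n(\psi,w)=E_w\Pi_n\psi-\psi(w),\qquad S_\psi(w)^2=\sum_{n\ge3}n^2\big(b_n(\psi,w)-b_{n-1}(\psi,w)\big)^2 .$$

**Theorem 2** *Let $\Pi$ be log-concave with $\Pi(U_M)=1$, and let $\psi$ be differentiable. With $K=28+4e^{3M}$,*
$$\Pi\big(S_\psi>u|\psi|_M\big)\le2e^{-u^2/K},\qquad u>0.\tag{10}$$
*For $\Pi$-almost every $w$,*
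$$\sup_{n\ge2}\sqrt n\,|b_n(\psi,w)|\le S_\psi(w)\qquad\text{and}\qquad\sqrt n\,b_n(\psi,w)\to0.\tag{11}$$

The use of a square function to obtain a maximal inequality comes from Littlewood–Paley theory [24]. Step 1 below is a discrete relative of the curvature computations in [1] and of those for Gaussian observations in [14, 18]. Step 2 concerns a weighted form of the jackknife estimate of bias.

*Proof* We may assume $|\psi|_M=1$. We work under the joint law, and $\mathbb E_n$ denotes conditional expectation given $X_1,\dots,X_n$. In this proof $\|\cdot\|$ is the $L^2$-norm for the joint law. Put $d_n=\phi_n(X_{n+1})$, so that $\mathbb E_nd_n=0$ and $\mathbb E_nd_n^2=q_n$.

*Step 1: a bounded submartingale.* For $n\ge1$ let
$$\Delta_n=d_{n+1}-\phi_n(X_{n+2})=D-\phi_n(X_{n+1})-\phi_n(X_{n+2}),\qquad D=\Pi_{n+2}\psi-\Pi_n\psi .$$
The variable $D$ is symmetric in $X_{n+1}$ and $X_{n+2}$. By exchangeability and the martingale property,
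$$\mathbb E_nD^2=q_n+\mathbb E_nq_{n+1},\qquad\mathbb E_n[D\phi_n(X_{n+1})]=\mathbb E_n[D\phi_n(X_{n+2})]=q_n .$$
Also $\mathbb E_n[\phi_n(X_{n+1})\phi_n(X_{n+2})]=r_n$. Hence
$$\mathbb E_n\Delta_n^2=\mathbb E_nq_{n+1}-q_n+2r_n .$$
Define $k_n=q_n/(n+1)-r_n$ and $Y_n=n(n-1)q_n$. By (7), $k_n\ge0$ and $0\le Y_n\le1$. The last identity becomes
$$a_n:=n(n+1)\big(\mathbb E_n\Delta_n^2+2k_n\big)=\mathbb E_nY_{n+1}-Y_n .\tag{12}$$
Thus the $a_n$ are nonnegative and adapted, and $\mathbb E_j\sum_{n\ge j}a_n\le1$ for all $j$.

Let $Q=\sum_{n\ge1}a_n$. We have $Q^m\le m!\sum_{n_1\le\dots\le n_m}a_{n_1}\cdots a_{n_m}$. Conditioning successively gives $\mathbb EQ^m\le m!$, and so $\mathbb Ee^{Q/2}\le2$.

Fix a Borel set $A\subset B$ with $\alpha=\Pi(A)>0$. Put $\omega_n=\Pi_n(A)$ and $\eta_n=\sqrt{\omega_n}$. Jensen's inequality, conditionally on $w_0\in A$, gives
$$\sum_{n\ge1}\mathbb E[\omega_na_n]=\mathbb E[1_A(w_0)Q]\le2\alpha\log(2/\alpha).\tag{13}$$
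Since $(\sqrt y-\sqrt x)^2\le y\log(y/x)-y+x$ and $(\omega_n)$ is a martingale in $(0,1]$, we also have
$$\sum_{n\ge0}\|\eta_{n+1}-\eta_n\|^2\le\sum_{n\ge0}\mathbb E[\omega_{n+1}\log\omega_{n+1}-\omega_n\log\omega_n]\le\alpha\log(1/\alpha).\tag{14}$$

*Step 2: a weighted jackknife.* Fix $n\ge1$ and write $N=n+2$. The variable $F_N=\eta_{n+1}d_{n+1}$ is a function of $X_1,\dots,X_N$ that is symmetric in its first $N-1$ arguments. Let $F_i$ be obtained from it by interchanging $X_i$ and $X_N$, and put
$$J_n=\sum_{i=1}^NF_i,\qquad\sigma_n=\mathbb E[\omega_nq_n].$$
By exchangeability,
$$\|J_n\|^2=N\sigma_{n+1}+N(N-1)\,\mathbb E[F_NF_{N-1}].\tag{15}$$
Consider
$$R=F_N-\eta_n\phi_n(X_N)=\eta_n\Delta_n+(\eta_{n+1}-\eta_n)d_{n+1}$$
and $R'=F_{N-1}-\eta_n\phi_n(X_{N-1})$, which has the same law as $R$. Since $\mathbb E_{N-1}F_N=0$, the variable $F_N$ is orthogonal to $\eta_n\phi_n(X_{N-1})$. By symmetry, $F_{N-1}$ is orthogonal to $\eta_n\phi_n(X_N)$. Expanding $\mathbb E[RR']$, we get
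$$\mathbb E[F_NF_{N-1}]=\mathbb E[RR']-\mathbb E[\omega_nr_n]\le\|R\|^2+\mathbb E[\omega_nk_n]-\frac{\sigma_n}{n+1}.$$
By (7), $q_{n+1}\le1/(N(N-1))$, so that
$$\|R\|^2\le2\,\mathbb E[\omega_n\Delta_n^2]+\frac{2\|\eta_{n+1}-\eta_n\|^2}{N(N-1)}.$$
Insert these bounds in (15), and use (12) and $N(N-1)\le3n(n+1)$. The result is
$$\|J_n\|^2\le(n+2)(\sigma_{n+1}-\sigma_n)+6\,\mathbb E[\omega_na_n]+2\|\eta_{n+1}-\eta_n\|^2 .$$
Summation by parts and (7) give
$$\sum_{n=1}^m(n+2)(\sigma_{n+1}-\sigma_n)\le(m+2)\sigma_{m+1}\le\frac1{m+1}.$$
Together with (13) and (14), this proves
$$\sum_{n\ge1}\|J_n\|^2\le14\,\alpha\log(2/\alpha).\tag{16}$$

*Step 3: return to the bias.* Still with $N=n+2$, let
$$g=1_A(w_0)\,N\big(b_N(\psi,w_0)-b_{N-1}(\psi,w_0)\big)=1_A(w_0)\,N\,\mathbb E[d_{n+1}\mid w_0],$$
and let $\gamma=\mathbb E_Ng/\eta_N$. The variable $\gamma$ is symmetric in $X_1,\dots,X_N$. Since $g$ vanishes off $A$, the Cauchy–Schwarz inequality gives $\gamma^2\le\mathbb E_Ng^2$. We have
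$$\|g\|^2=N\,\mathbb E[g\,d_{n+1}]=N\,\mathbb E[\gamma\eta_Nd_{n+1}]=\mathbb E[\gamma J_n]+N\,\mathbb E[\gamma\,d_{n+1}(\eta_N-\eta_{N-1})].$$
Here $\|\gamma\|\le\|g\|$, and by (3) and (7),
$$N^2\|\gamma d_{n+1}\|^2\le N^2\,\mathbb E[g^2d_{n+1}^2]=N^2\,\mathbb E[g^2P_{w_0}\phi_{n+1}^2]\le2\kappa\|g\|^2 .$$
Therefore $\|g\|\le\|J_n\|+\sqrt{2\kappa}\,\|\eta_N-\eta_{N-1}\|$. Square, sum over $n$, and use (14) and (16):
$$\int_AS_\psi^2\,d\Pi\le(28+4\kappa)\,\alpha\log(2/\alpha).$$
The choice $A=\{S_\psi>u\}$ gives (10).

By (4) and bounded convergence, $b_n(\psi,w)\to0$ for almost every $w$. For such $w$ and $n\ge2$,
$$|b_n|\le\sum_{j>n}|b_j-b_{j-1}|\le\frac1{\sqrt n}\Big(\sum_{j>n}j^2(b_j-b_{j-1})^2\Big)^{1/2}.$$
Since $S_\psi<\infty$ almost everywhere, both parts of (11) follow. □

**Corollary 1** *If $\Pi$ is log-concave and $\Pi(U_M)=1$, then* (2) *holds for every pregaussian class $\mathcal F$.*

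*Proof* Adjoin $0$ to $\mathcal F$. By (21) below, we can choose the maps $\pi_j$ with $\pi_0=0$ and $\varepsilon_0\le CE\|\mathbb G_\mu\|_{\mathcal F}$. Apply Lemma 2 with $l=0$ twice. First use the seminorm $\sqrt n|\Pi_n\psi-E_w\Pi_n\psi|$, for fixed $n$ and $w$, together with (9). Then use the seminorm $\sup_{n\ge2}\sqrt n|b_n(\psi,w)|$, under $\Pi$, together with Theorem 2. □

### 3.3 Proof of Theorem 1

The next lemma identifies the finite-dimensional limits. Its proof is in Sect. 5.3.

**Lemma 4** *Let $\Pi$ satisfy Condition 1 and $\Pi(U_M)=1$. For $\Pi$-almost every $w_0$ and every differentiable $\psi$,*
$$\Pi_n\psi-E_{w_0}\Pi_n\psi=\mathbb P_n\tilde\psi_{w_0}+o_P(n^{-1/2}).$$
*Moreover, almost surely, the posterior law of $\sqrt n(\psi-\Pi_n\psi)$ converges weakly to $N(0,V_\psi(w_0))$ for all differentiable $\psi$.*

Write $G(\psi)=\mathbb G_{P_0}(\tilde\psi_{w_0})$. Under Condition 2, chaining shows that $G$ has a tight version in $\ell^\infty(\Psi)$, with $E\sup_\psi|G(\psi-\pi_l\psi)|\le C\varepsilon_l$ if $w_0\in U_M$.

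**Proposition 2** *Let $\Pi$ satisfy Condition 1 and $\Pi(U_M)=1$, and let $\Psi$ satisfy Condition 2. For $\Pi$-almost every $w_0$,*
$$\sqrt n\sup_{\psi\in\Psi}|b_n(\psi,w_0)|\to0,\qquad\big(\sqrt n(\Pi_n\psi-\psi(w_0))\big)_{\psi\in\Psi}\rightsquigarrow G\quad\text{in }\ell^\infty(\Psi).\tag{17}$$
*Moreover, the posterior law of $(\sqrt n(\psi-\Pi_n\psi))_{\psi\in\Psi}$ converges weakly to the law of $G$, almost surely.*

*Proof* Put $\psi^l=\psi-\pi_l\psi$. By Theorem 2 and Lemma 2,
$$\int\sup_{\psi\in\Psi}\sup_{n\ge2}\sqrt n\,|b_n(\psi^l,w)|\,\Pi(dw)\le C\varepsilon_l .$$
The map $\pi_l$ has finite range, and (11) applies to each of its values. Hence the integral of $\limsup_n\sqrt n\sup_\psi|b_n(\psi,w)|$ is at most $C\varepsilon_l$ for every $l$. This proves the first part of (17).

By (9), (6) and Lemma 2, for all $n\ge2$, all $w_0\in U_M$ and all samples,
$$E_{w_0}\sup_{\psi\in\Psi}\sqrt n\,|\Pi_n\psi^l-E_{w_0}\Pi_n\psi^l|\le C\varepsilon_l,\qquad\Pi_n\sup_{\psi\in\Psi}\sqrt n\,|\psi^l-\Pi_n\psi^l|\le C\varepsilon_l.\tag{18}$$
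So each of the two centred processes is within $C\varepsilon_l$ of its composition with $\pi_l$ in the bounded Lipschitz metric, and the same holds for $G$. For fixed $l$, these compositions converge to $G\circ\pi_l$ by Lemma 4 and the Cramér–Wold device. Let $l\to\infty$. □

To remove the bound on the support, put $\Pi^M=\Pi(\cdot\mid U_M)$ for large integers $M$. This law satisfies Condition 1: it is log-concave, and its shift densities on the open set $U_M$ are $\rho_h(w)1_{U_M}(w+h)$. Its posterior is $\Pi_n^M=\Pi_n(\cdot\mid U_M)$. Let $\bar p_n^M$ and $\bar P_n^M$ be the corresponding posterior means.

**Lemma 5** *Let $\Pi$ be log-concave. Along any sequence of samples for which $\tau_n:=\Pi_n(U_M^c)\to0$, we have $\limsup_n\|\bar p_n\|_\infty<\infty$ and $\sqrt n\,\|\bar p_n-\bar p_n^M\|_2\to0$.*

*Proof* The law $\Pi_n$ is log-concave. Borell's inequality [7] gives
$$\Pi_n(\|w\|_\infty\ge tM)\le\big(\tau_n/(1-\tau_n)\big)^{(t+1)/2},\qquad t\ge1 .$$
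Hence $\|\bar p_n\|_\infty\le\int e^{\|w\|_\infty}d\Pi_n\le C$ for large $n$.

Let $\|f\|_2\le1$. Applying (5) to the priors $\Pi^{M'}$ and letting $M'\to\infty$, we obtain $\operatorname{Var}_{\Pi_n}\psi_f\le\bar P_nf^2/n\le C/n$. Consequently
$$|\bar P_n^Mf-\bar P_nf|=\frac{|\operatorname{Cov}_{\Pi_n}(1_{U_M},\psi_f)|}{1-\tau_n}\le\Big(\frac{C\tau_n}{n(1-\tau_n)}\Big)^{1/2}.\qquad\square$$

*Proof of Theorem 1* For $\Pi$-almost every $w_0$ there is an integer $M$ with the following properties: $w_0\in U_M$, the first part of (4) holds, and the conclusions of Lemma 4 and Proposition 2 hold for $\Pi^M$ and $\Psi=\{\psi_f:f\in\mathcal F\}$. Here we have used Lemma 1.

The total variation distance between $\Pi_n$ and $\Pi_n^M$ is $\tau_n$, which tends to zero almost surely. Since $\sup_{\mathcal F}\|f-\mu f\|_2<\infty$, Lemma 5 gives $\sqrt n\|\bar P_n-\bar P_n^M\|_{\mathcal F}\to0$. All assertions follow, except the one on Donsker classes. For that one, combine the convergence for finitely many $f$ with (17), the first bound in (18), and the asymptotic equicontinuity of the empirical process. □

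## 4 Application to plug-in estimators

### 4.1 Nonlinear functionals and minimax rates

The posterior mean minimizes the $\Pi$-average of the mean integrated squared error. However, it averages out the fine oscillations of the density, and these contribute to functionals such as $\int p^2$. A posterior draw has oscillations of the right kind, but twice the efficient variance. We therefore take the low frequencies from the mean and the others from a draw. The correction is related to one-step and targeted estimators [26], but it does not refer to any functional.

Fix an orthonormal basis $(e_k)\subset B$ of $L_0^2$, and let $D_m=\|\sum_{k\le m}e_k^2\|_\infty^{1/2}$. Note that $D_m\ge\sqrt m$. Set
$$\delta_n=\frac1n+\iint\big(1\wedge\|w-v\|_\infty\big)\,\Pi_n(dw)\Pi_n(dv),\qquad m_n=\max\{m\ge0:D_m\le\log(2/\delta_n)\}.$$
Draw $w'$ from $\Pi_n$ and define
$$\hat p_n=p_{w'}+\sum_{k\le m_n}\big(\bar P_ne_k-P_{w'}e_k\big)e_k.\tag{19}$$
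If this function is not strictly positive, put $\hat p_n=p_{w'}$ instead. Probabilities below include the randomness of $w'$.

**Theorem 3** *Let $\Pi$ satisfy Condition 1 and let $\Psi$ satisfy Condition 2. Suppose that for each $M$ there are $a,L>0$ such that*
$$\|\tilde\psi_w-\tilde\psi_v\|_2\le L\|w-v\|_\infty^a,\qquad\psi\in\Psi,\quad v,w\in U_M.\tag{20}$$
*Then, for $\Pi$-almost every $w_0$,*
$$\big(\sqrt n(\psi(\hat p_n)-\psi(p_0))\big)_{\psi\in\Psi}\rightsquigarrow G\quad\text{in }\ell^\infty(\Psi),$$
*and $\psi(\hat p_n)=\psi(p_0)+\mathbb P_n\tilde\psi_{w_0}+o_P(n^{-1/2})$ for each $\psi\in\Psi$. The posterior law of $(\sqrt n(\psi(w)-\psi(\hat p_n)))_{\psi\in\Psi}$ converges weakly to the law of $G$, in probability. Finally, $\|\hat p_n-p_{w'}\|_\infty=O_P(n^{-1/2}\log^2n)$.*

The proof is in Sect. 5.4. By Lemma 1, the linear functionals given by any pregaussian class satisfy the hypotheses. The estimator can also be given a worst-case guarantee.

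**Corollary 2** *Let $\Pi$ satisfy Condition 1, let $\mathcal P\subset L^1(\mu)$ be a Borel set of densities, and let $1\le q\le\infty$. Suppose that estimators $T_n$ and numbers $\zeta_n$ satisfy*
$$\sum_n\sup_{p\in\mathcal P}\Pr{}_p\big(\|T_n-p\|_q>\zeta_n\big)<\infty,\qquad\frac{\sqrt n\,\zeta_n}{\log^2n}\to\infty .$$
*Put $p_n^*=\hat p_n$ if $\|\hat p_n-T_n\|_q\le2\zeta_n$, and $p_n^*=T_n$ otherwise. Then $\|p_n^*-p\|_q\le\|T_n-p\|_q+2\zeta_n$ for all $p$. For $\Pi$-almost every $w_0$ with $p_0\in\mathcal P$, we have $p_n^*=\hat p_n$ with probability tending to one.*

*Proof* The first claim is the triangle inequality. The variables $\Pi_n(p_w\in\mathcal P,\ \|T_n-p_w\|_q>\zeta_n)$ have summable expectations under the joint law, so they tend to zero almost surely. By (4), $\Pi_n(p_w\in\mathcal P)\to1$ at almost every $w_0$ with $p_0\in\mathcal P$. Thus $\|p_{w'}-T_n\|_q\le\zeta_n$ with probability tending to one, and the last assertion of Theorem 3 completes the proof. □

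For a Hölder ball of any exponent $t>0$ on the $d$-dimensional torus, one can take for $T_n$ a kernel estimator and for $\zeta_n$ a multiple of the minimax rate in $L^1$, $L^2$ or $L^\infty$; see the exponential inequalities in [17, Sect. 5.1]. Then $p_n^*$ is rate-optimal on the whole ball, and it has each of the limits of Theorem 3 at almost every point of the ball.

### 4.2 Examples

1. *Linear functionals.* Theorems 1 and 3 apply to the restrictions to $[0,1]$ of the Besov balls $\mathcal U^s_{11}$, $1/2<s<1$, which are pregaussian but not Donsker [16, Proposition 6]. With no change in the estimator they apply to every Donsker class as well. On $[0,1]^d$ this includes rectangles, ellipsoids and half-spaces, in every dimension.

2. *Integral functionals.* Let $\psi(p)=\int\varphi(p)\,d\mu$, where the derivatives $\varphi'$ range over a set that is bounded in $C^a(I)$ for each compact interval $I\subset(0,\infty)$, with $1/2<a\le1$. The influence function is $\varphi'(p_w)-P_w\varphi'(p_w)$, so (20) holds. A bounded subset of $C^a(I)$ has nets of cardinality $2^{2^j}$ and uniform radius $O(2^{-ja})$, so Condition 2 holds. In particular, $\hat p_n$ estimates the entropy and the curve $q\mapsto\int p_0^q\,d\mu$ efficiently, uniformly for $q$ in compact intervals.

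3. *Transforms of the density.* Let $\varphi\in C^2(0,\infty)$, for example the logarithm or the square root, and let $\mathcal F$ be pregaussian and bounded in $L^2(\mu)$. The functionals $\int f\varphi(p)\,d\mu$, $f\in\mathcal F$, have seminorm at most $C\|f\|_2$, with $C$ depending also on $\varphi$. They satisfy (20). The proof of Lemma 1, applied to the isonormal process, gives Condition 2.

*Remark 2* Over a Hölder ball of exponent less than $d/4$, no estimator of $\int p^2$ is uniformly $\sqrt n$-consistent [3, 5]. Example 2 does not contradict this. The contribution of the frequencies that the data cannot resolve is supplied by $\Pi$, and the conclusion concerns $\Pi$-typical densities only.

### 4.3 Kernel estimators

For densities with independent wavelet coefficients, the same strategy applies to the estimator studied in [16]. The law of the coefficients need not be known or log-concave.

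Let $\mathcal X$ be the $d$-dimensional torus with Lebesgue measure, let $t>0$, and put $s=t+d/2$. Let $\{1\}\cup\{\varphi_{jk}\}$ be a periodized, compactly supported orthonormal wavelet basis of regularity greater than $s$. Consider
$$p_0=1+\sum_{j,k}\xi_{jk}\varphi_{jk},\qquad\xi_{jk}\text{ independent and centred},\quad|\xi_{jk}|\le L2^{-js}.$$
Attaching random signs to the wavelet coefficients of any $t$-Hölder density gives a series of this form. Every realization is bounded, and it is a density if $L$ is small enough.

Let $K\in C^1(\mathbb R^d)$ be symmetric and compactly supported, with integral one. Assume that its moments of orders $1,\dots,r-1$ vanish, for an integer $r>s$. Write $K_h$ for the periodization of $h^{-d}K(\cdot/h)$.

**Theorem 4** *Let $h_n\simeq n^{-1/(2t+d)}$ and let $\mathcal F$ be pregaussian. For almost every realization such that $p_0\ge0$,*
$$\sqrt n(\mathbb P_n*K_{h_n}-P_0)\rightsquigarrow\mathbb G_{P_0}\quad\text{in }\ell^\infty(\mathcal F).$$

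*Proof* We may assume $\mathcal F\subset L^2_0$. Then $|\psi_f|_1$ is equivalent to $\|f\|_2$, so Lemmas 1 and 2 can be used with this norm. Constants may now depend on $L$, $K$, $s$ and the basis.

*The bias.* Let $\beta_h(f)=h^{-s}\mu[(K_h*f-f)p_0]$. The Fourier transform of $K$ satisfies
$$|\hat K(u)-1|+|u||\nabla\hat K(u)|\le C\min(|u|^r,1).$$
We use Hoeffding's inequality and the wavelet characterization of the Sobolev norm of order $-s$. They show that $Z_h=\beta_h(f)^2+(h\partial_h\beta_h(f))^2$ satisfies $E\exp(Z_h/v(h))\le2$, where
$$v(h)=C\sum_{\ell\ne0}|\hat f(\ell)|^2\,|h\ell|^{-2s}\min(|h\ell|^{2r},1).$$
Since $0<s<r$, we have $\int_0^\infty v(h)\,dh/h\le C\|f\|_2^2$. By Jensen's inequality, $I=\int_0^\infty Z_h\,dh/h$ satisfies $E\exp(I/(C\|f\|_2^2))\le2$.

The Sobolev inequality in the variable $\log h$ gives $\sup_h\beta_h(f)^2\le I$, and $\beta_h(f)\to0$ as $h\to0$ whenever $I<\infty$. Apply Lemma 2 to $\sup_h|\beta_h(f)|$. As in Proposition 2, we obtain $\|\beta_h\|_{\mathcal F}\to0$ almost surely. Since $\sqrt n\,h_n^s$ is bounded, the bias is $o(n^{-1/2})$ uniformly over $\mathcal F$.

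*The centred process.* Fix a realization $p_0\ge0$, write $h=h_n$, and let $\nu_n(f)=\sqrt n(\mathbb P_n-P_0)(K_h*f)$. The finite-dimensional distributions converge because $K_h*f\to f$ in $L^2$. By the Cauchy–Schwarz inequality,
$$\mathbb P_n(K_h*g)^2\le CA_n\|g\|_2^2,\qquad A_n=\big\|\mathbb P_n*|K_h|\big\|_\infty .$$
Partition the torus into cubes of side comparable to $h$, with sample counts $N_i$. Then $A_n\le C\max_iN_i/(nh^d)$, and
$$E\max_iN_i\le\log\sum_iEe^{N_i}\le C(\log n+nh^d).$$
So $EA_n$ is bounded. Symmetrize, and apply Lemma 2 to the Rademacher process conditionally on the sample. This gives $E\sup_f|\nu_n(f-\pi_lf)|\le C\varepsilon_l$ for all $n$, and weak convergence follows. □

*Remark 3* In Theorem 4 the null set must depend on $\mathcal F$. Suppose that $|\xi_{jk}|=L2^{-js}$ for all $j,k$. Then no realization belongs to $B^s_{2\infty}$. Since $\hat K$ vanishes at infinity, it follows that $\sqrt n\|K_{h_n}*p_0-p_0\|_2$ is unbounded. By the uniform boundedness principle, for every realization there is a single $f\in L^2$ for which (1) fails.

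## 5 Remaining proofs

### 5.1 Proofs of Lemmas 1 and 2

Talagrand's theorem [25, Theorem 2.1.1] implies the following. Let $(Z_t)_{t\in T}$ be a bounded centred Gaussian process with covariance pseudometric $d$. Then there are sets $T_j\subset T$, with $T_0$ a singleton and $\operatorname{card}T_j\le2^{2^j}$, such that
$$\sup_{t\in T}\sum_{j\ge0}2^{j/2}d(t,T_j)\le c\,E\sup_{s,t\in T}(Z_s-Z_t),\tag{21}$$
where $c$ is universal.

Let $\mathcal F$ be pregaussian. For each $k$, it can be covered by finitely many subsets, say $N_k$, on each of which the expected oscillation of $\mathbb G_\mu$ is at most $1/k$. Apply (21) to each subset, and let $T_j^k$ be the union of the resulting sets at level $j$. Choose $k(j)\uparrow\infty$ so slowly that $N_1+\dots+N_{k(j)}\le2^{2^{j-1}}$ for large $j$. For these $j$ put $T_j=\bigcup_{k\le k(j)}T^k_{j-1}$, and for the other $j$ take a singleton. Then $\operatorname{card}T_j\le2^{2^j}$, and for large $l$,
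$$\sup_{f\in\mathcal F}\sum_{j\ge l}2^{j/2}d(f,T_j)\le\sqrt2\,c/k(l).$$
Since $|\psi_f-\psi_g|_M\le e^{M/2}d(f,g)$, nearest point maps prove Lemma 1.

For Lemma 2, let
$$W=\sup_{j\ge0}\ \sup_{\psi\in\Psi}\ \frac{N(\pi_{j+1}\psi-\pi_j\psi)}{2^{j/2}|\pi_{j+1}\psi-\pi_j\psi|_M},$$
with $0/0=0$. At level $j$ there are at most $2^{3\cdot2^j}$ distinct ratios. Each exceeds $u$ with probability at most $2\exp(-2^ju^2/K)$. A union bound gives $EW\le c\sqrt K$. By lower semicontinuity and the triangle inequality,
$$N(\psi-\pi_l\psi)\le W\sum_{j\ge l}2^{j/2}|\pi_{j+1}\psi-\pi_j\psi|_M\le2W\varepsilon_l .\qquad\square$$

### 5.2 Proof of Lemma 3

We use two inequalities on Euclidean space; see [1, 6, 8]. Let $\nu$ have density proportional to $e^{-u-v}$ on a bounded convex set, where $v$ is convex and $u$ is smooth with $\nabla^2u\ge\lambda I$, $\lambda>0$. Then, for $g$ of class $C^1$,
$$\operatorname{Var}_\nu g\le\int\langle(\nabla^2u)^{-1}\nabla g,\nabla g\rangle\,d\nu,\qquad\operatorname{Ent}_\nu(e^g)\le\frac1{2\lambda}\int|\nabla g|^2e^g\,d\nu .\tag{22}$$

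Interpolation by partitions of unity, followed by centring, gives finite rank operators $T_m:B\to B$ of norm at most $2$ such that $T_mw\to w$ for every $w$. The image of $\Pi$ under $T_m$ is log-concave and is carried by $U_{2M}$. By [7], it has a log-concave density on the affine hull of its support. Equip this hull with the $L^2(\mu)$ metric, and let $\nu_m$ be the image measure multiplied by $L_n$ and normalized.

Take $u=-\log L_n$. For $w\in U_{2M}$ and $h\in B$,
$$\nabla^2u(w)[h,h]=n\operatorname{Var}_{P_w}h\ge ne^{-4M}\|h\|_2^2,$$
$$\big(P_w(\tilde\psi_wh)\big)^2\le V_\psi(w)\operatorname{Var}_{P_w}h\le e^{2M}V_\psi(w)\|h\|_2^2 .$$
Thus (22) gives
$$\operatorname{Var}_{\nu_m}\psi\le\frac1n\nu_mV_\psi,\qquad\operatorname{Ent}_{\nu_m}(e^\psi)\le\frac Cn\nu_m(V_\psi e^\psi).$$
The functions $\psi$, $V_\psi$ and $L_n$ are continuous and bounded on $U_{2M}$. By dominated convergence, both inequalities hold with $\Pi_n$ in place of $\nu_m$.

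The first is (5). Dividing the second by $\Pi_ne^\psi$ gives the first part of (6). Applied to $t\psi$, that bound says that the derivative of $t^{-1}\log\Pi_ne^{t\psi}$ is at most $C|\psi|_M^2/n$. Integration over $0<t\le1$ gives the second part of (6). □

### 5.3 Proof of Lemma 4

We first treat an admissible direction $h$, using the change of variables of [11, 22]. Let $t$ be rational, put $s=t/\sqrt n$, and let $Z_n(w)=\sqrt n(\mathbb P_n-P_w)h$. Taylor's formula gives, uniformly in $w$,
$$\log\frac{L_n(w+sh)}{L_n(w)}=tZ_n(w)-\frac{t^2}2\operatorname{Var}_{P_w}h+O(n^{-1/2}).$$
Translation by $sh$ maps the measure $\Pi\wedge\Pi(\cdot+sh)$ to $\Pi\wedge\Pi(\cdot-sh)$. Therefore
$$\int(1\wedge\rho_{sh})(w)\,\frac{L_n(w+sh)}{L_n(w)}\,\Pi_n(dw)=\Pi_n(1\wedge\rho_{-sh}).\tag{23}$$

By (4), the following holds almost surely for almost every $w_0$. The right side of (23) tends to one. The left side is $\Pi_n(\theta_ne^{tZ_n})$, where the $\theta_n$ are uniformly bounded and converge in $\Pi_n$-probability to $e^{-t^2\sigma^2/2}$, with $\sigma^2=\operatorname{Var}_{P_0}h$.

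By (6) and Jensen's inequality, the ratio $\Pi_ne^{2tZ_n}/(\Pi_ne^{tZ_n})^2$ is bounded in $n$. By Cauchy–Schwarz, the left side of (23) thus equals $(e^{-t^2\sigma^2/2}+o(1))\Pi_ne^{tZ_n}$. We conclude that $\Pi_ne^{tZ_n}\to e^{t^2\sigma^2/2}$ for all rational $t$, and then for all $t$ by convexity. Hence, almost surely,
$$Z_n\rightsquigarrow N(0,\sigma^2)\ \text{ under }\Pi_n,\qquad\sqrt n(\mathbb P_n-\bar P_n)h=\Pi_nZ_n\to0.\tag{24}$$

Let $H$ be a countable set of admissible directions that is dense in $L_0^2$. Fix $w_0$ at which the posterior is consistent and at which, for all $h\in H$, both (24) and $\sqrt n\,b_n(\psi_h,w_0)\to0$ hold. By Theorem 2, almost every $w_0$ qualifies.

Given $\psi$ and $\epsilon>0$, choose $h\in H$ so that $\chi=\psi-\psi_h$ satisfies $V_\chi(w_0)<\epsilon^2$. Since $V_\chi$ is bounded and continuous on $U_M$, we have $\Pi_nV_\chi\to V_\chi(w_0)$. By (5), $\limsup_nn\operatorname{Var}_{\Pi_n}\chi\le\epsilon^2$. Together with (24), and since $\epsilon$ is arbitrary, this proves the assertion on the posterior.

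For the other assertion, write
$$\begin{aligned}\Pi_n\psi-E_{w_0}\Pi_n\psi-\mathbb P_n\tilde\psi_{w_0}={}&(\Pi_n\chi-E_{w_0}\Pi_n\chi)+(\mathbb P_n-P_0)(h-\tilde\psi_{w_0})\\&+(\bar P_n-\mathbb P_n)h-b_n(\psi_h,w_0).\end{aligned}$$
The last two terms are $o_P(n^{-1/2})$. The first two are centred, and for large $n$ their variances are at most $\kappa\epsilon^2/n$, by (8), and $\epsilon^2/n$. Let $\epsilon\to0$. □

### 5.4 Proof of Theorem 3

Choose $w_0$ and $M$ as in the proof of Theorem 1, now for the family $\Psi$. By Lemma 4 and Proposition 2, the limit statements follow once we show that
$$\sqrt n\sup_{\psi\in\Psi}|\psi(\hat p_n)-\Pi_n^M\psi|\to0\quad\text{in probability}.\tag{25}$$
We prove this conditionally on a sequence of observations for which $\Pi_n\to\delta_{w_0}$. The symbols $O_P$ and $o_P$ then refer to the draw $w'$. Since $\tau_n\to0$, we may assume that $w'$ is drawn from $\Pi_n^M$.

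We have $\delta_n\to0$ and $m_n\to\infty$. Put $\ell_n=\log(2/\delta_n)$, so that $\sqrt{m_n}\le D_{m_n}\le\ell_n\le\log(2n)$. Let $Q_n$ be the orthogonal projection of $L^2(\mu)$ onto the span of $e_1,\dots,e_{m_n}$. The correction in (19) is $z=Q_n(\bar p_n-p_{w'})$. By (5) and Lemma 5,
$$\|z\|_2=O_P(\ell_n/\sqrt n),\qquad\|z\|_\infty\le D_{m_n}\|z\|_2=O_P(\ell_n^2/\sqrt n),$$
with constants depending only on $M$ for large $n$. This proves the last assertion of the theorem. It also shows that (19) is positive with probability tending to one.

By the definition of $\delta_n$, there is $v_n\in B$ with $\int(1\wedge\|w-v_n\|_\infty)\,\Pi_n(dw)\le\delta_n$. Then $v_n\to w_0$. Let $w_\theta\in B$ be the centred logarithm of $p_{w'}+\theta z$, for $0\le\theta\le1$. Since $1/n\le\delta_n$, with probability tending to one we have $w_\theta\in U_M$ and $\|w_\theta-v_n\|_\infty\le\delta_n^{1/3}$ for all $\theta$.

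The chain rule gives $\frac d{d\theta}\psi(w_\theta)=\mu(\tilde\psi_{w_\theta}z)$. Hence, by (20), uniformly in $\psi\in\Psi$,
$$\psi(\hat p_n)-\psi(w')=\mu(\tilde\psi_{v_n}z)+O_P(\delta_n^{a/3}\ell_n/\sqrt n)=(\bar P_n^M-P_{w'})(Q_n\tilde\psi_{v_n})+o_P(n^{-1/2}).$$
In the last step we used Lemma 5 again. Define
$$\chi_{n,\psi}(w)=\psi(w)-P_w(Q_n\tilde\psi_{v_n}).$$
Then, uniformly in $\psi\in\Psi$,
$$\psi(\hat p_n)-\Pi_n^M\psi=\chi_{n,\psi}(w')-\Pi_n^M\chi_{n,\psi}+o_P(n^{-1/2}).$$

For fixed $\psi$, we have $Q_n\tilde\psi_{v_n}\to\tilde\psi_{w_0}-\mu\tilde\psi_{w_0}$ in $L^2(\mu)$. Thus $\Pi_n^MV_{\chi_{n,\psi}}\to0$, and by (5) the centred term is $o_P(n^{-1/2})$. The map $\psi\mapsto\chi_{n,\psi}$ is linear, and $|\chi_{n,\psi}|_M\le C|\psi|_M$ for large $n$. By (6) and Lemma 2,
$$\Pi_n^M\sup_{\psi\in\Psi}\sqrt n\,\big|\chi_{n,\psi-\pi_l\psi}-\Pi_n^M\chi_{n,\psi-\pi_l\psi}\big|\le C\varepsilon_l .$$
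Since $\pi_l$ has finite range and $\varepsilon_l\to0$, this proves (25). □

## References

1. Bakry, D., Émery, M.: Diffusions hypercontractives. In: Séminaire de Probabilités XIX. Lecture Notes in Mathematics, vol. 1123, pp. 177–206. Springer, Berlin (1985)
2. Bartl, D., Mendelson, S.: Uniform mean estimation via generic chaining. arXiv:2502.15116 (2025)
3. Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā Ser. A **50**, 381–393 (1988)
4. Bickel, P.J., Ritov, Y.: Nonparametric estimators which can be "plugged-in". Ann. Statist. **31**, 1033–1053 (2003)
5. Birgé, L., Massart, P.: Estimation of integral functionals of a density. Ann. Statist. **23**, 11–29 (1995)
6. Bobkov, S.G., Ledoux, M.: From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. Geom. Funct. Anal. **10**, 1028–1052 (2000)
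7. Borell, C.: Convex measures on locally convex spaces. Ark. Mat. **12**, 239–252 (1974)
8. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
9. Brunel, V.-E.: Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256 (2026)
10. Castillo, I., Nickl, R.: On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. Ann. Statist. **42**, 1941–1969 (2014)
11. Castillo, I., Rousseau, J.: A Bernstein–von Mises theorem for smooth functionals in semiparametric models. Ann. Statist. **43**, 2353–2383 (2015)
12. Dolera, E., Favaro, S., Giordano, M.: Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130 (2026)
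13. Doob, J.L.: Application of the theory of martingales. In: Le Calcul des Probabilités et ses Applications, pp. 23–27. CNRS, Paris (1949)
14. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. **23**, 532–569 (2013)
15. Freedman, D.: On the Bernstein–von Mises theorem with infinite-dimensional parameters. Ann. Statist. **27**, 1119–1140 (1999)
16. Giné, E., Nickl, R.: Uniform central limit theorems for kernel density estimators. Probab. Theory Relat. Fields **141**, 333–387 (2008)
17. Giné, E., Nickl, R.: Mathematical Foundations of Infinite-Dimensional Statistical Models. Cambridge University Press, Cambridge (2016)
18. Klartag, B., Putterman, E.: Spectral monotonicity under Gaussian convolution. Ann. Fac. Sci. Toulouse Math. **32**, 939–967 (2023)
19. Mendelson, S., Zinn, J.: Modified empirical CLT's under only pre-Gaussian conditions. In: High Dimensional Probability. IMS Lecture Notes Monogr. Ser., vol. 51, pp. 173–184 (2006)
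20. Radulović, D., Wegkamp, M.: Uniform central limit theorems for pregaussian classes of functions. In: High Dimensional Probability V. IMS Collections, vol. 5, pp. 84–102 (2009)
21. Ritov, Y., Bickel, P.J., Gamst, A.C., Kleijn, B.J.K.: The Bayesian analysis of complex, high-dimensional models: can it be CODA? Statist. Sci. **29**, 619–639 (2014)
22. Rivoirard, V., Rousseau, J.: Bernstein–von Mises theorem for linear functionals of the density. Ann. Statist. **40**, 1489–1523 (2012)
23. Rosa, P.: Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939 (2026)
24. Stein, E.M.: Topics in Harmonic Analysis Related to the Littlewood–Paley Theory. Princeton University Press, Princeton (1970)
25. Talagrand, M.: The Generic Chaining. Springer, Berlin (2005)
26. van der Laan, M.J., Rubin, D.: Targeted maximum likelihood learning. Int. J. Biostat. **2**, Article 11 (2006)
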